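# Lower bounds for the LASSO ranking in regression on the Schauder basis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove two worst-case lower bounds for the LASSO ranking proposed by Cohen and Gadat for model selection on the Schauder basis. We consider all $p$ functions up to a given resolution, normalized to have equal $L^2$ norms. For every non-singular design localized on the dyadic nodes, there are responses whose LASSO path visits all subsets of about $p/128$ functions. For the $D$-optimal design and any $\varepsilon>0$, it is NP-hard to tell whether a given function is among the first $p^\varepsilon$ or the last $p^\varepsilon$ to enter the path. The design matrix is fixed, and the instance is encoded in responses with polynomially many digits.

*Key words:* Sequential Optimal Design, Model Selection, LASSO Path, NP-hardness

*MSC:* 62K05, 62J07, 68Q17

## 1. Introduction

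This paper studies how much a choice of design can help $\ell^1$ model selection on the triangle Schauder basis. Cohen and Gadat [1] (see also [2]) show that sequential $D$-optimal points for this basis are dyadic, and they couple these designs with a ranking of the basis functions. One of their three rankings is the order in which the functions enter the path of the LASSO [3]. They justify it by stating that the selected sets are nested [1, Section 4.1.1]. They also point out the lack of design methods dedicated to $\ell^1$ selection.

For general matrices, it is known that a variable may leave the path [4]. This cannot happen when the inverse information matrix is diagonally dominant [5]. The order of first entry is well defined in any case, and it is used elsewhere, for instance in the knockoff filter [6]. Mairal and Yu [7] constructed paths with $(3^p+1)/2$ linear pieces, and Sharma [8] recently built on their matrices to prove the hardness of tuning the LASSO by validation. On the other hand, Li and Singer [9] showed that a random perturbation of the matrix makes the path polynomially long with high probability. Since the hard matrices are made for the purpose, one could hope that a classical basis sampled on its optimal design behaves well.

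We give two negative answers. First, no non-singular allocation of the observations to the dyadic nodes rules out exponentially long paths. Second, on the $D$-optimal design, the order of first entry is NP-hard even to approximate. This second bound applies to every algorithm, whether or not it follows the path. To the best of our knowledge, neither result was known for this basis, and the hardness of the LASSO order was not known for any prescribed sequence of design matrices.

Two ideas are borrowed. Doubling a path with each new variable goes back to Klee and Minty [10], and a similar recursion underlies [7]. Running several such counters together, so that the entry of one variable answers an NP-complete question, is the approach of Disser and Skutella [11] to the simplex algorithm. The difficulty here is to do both without choosing the matrix.

Section 2 describes the model and Section 3 states the results. Section 4 outlines the construction and Section 5 lists open questions. The proofs are in the appendix.

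## 2. Model

### 2.1. Basis expansion

Let $\Lambda_{0,0}(x)=(1/2-|x-1/2|)_+$ and $\Lambda_{j,k}(x)=2^{j/2}\Lambda_{0,0}(2^jx-k)$, as in [1]. We use all these functions with $0\le j\le J$ and $0\le k<2^j$. Put $N=2^{J+1}$ and $p=N-1$, and rescale $[0;1]$ to $[0;N]$. Each function then has its peak at one *node* $t\in\{1,\dots,p\}$.

Let $h(t)$ be the largest power of two dividing $t$. We drop the common factor $2^{J/2}$, which does not affect the ranking. The function with peak $t$ becomes

$$\Lambda_t(s)=\frac{1}{2\sqrt{h(t)}}\Big(1-\frac{|s-t|}{h(t)}\Big)_+ .$$

We identify a function with the vector of its values at the nodes. Note that $\|\Lambda_t\|^2\le 1/4$. Every $\theta\in\mathbb R^p$ has the expansion $\theta=\sum_t a_t(\theta)\Lambda_t$, where

$$a_t(\theta)=\sqrt{h(t)}\,\langle\delta_t,\theta\rangle,\qquad \delta_t=2e_t-e_{t-h(t)}-e_{t+h(t)}. \tag{1}$$

Here $(e_t)$ is the canonical basis and $e_0=e_N=0$.

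### 2.2. Dyadic designs

The localization theorem of [1] places new design points in $\{0,\dots,N\}$. The two ends carry no information. A design on this set is therefore non-singular exactly when every node $t$ is observed $n_t\ge1$ times. We call such a design *dyadic*, and we write $W=\mathrm{diag}(n_t)$ and $\|\theta\|_W^2=\langle\theta,W\theta\rangle$.

The *uniform design* has $n_t=1$ for all $t$. Its variance function is at most one, so it is $D$-optimal by the equivalence theorem [12]. Replicating it does not change the ranking defined below.

### 2.3. The LASSO ranking

Let $y_t$ be the mean response at node $t$. For $\lambda>0$, the LASSO fit is

$$\hat\theta(\lambda)=\arg\min_\theta\ \tfrac12\|y-\theta\|_W^2+\lambda\|a(\theta)\|_1 .$$

Decreasing $\lambda$ gives the same path as increasing the $\ell^1$ radius in [1, equation (10)]. With $z_t=\langle\Lambda_t,W(y-\hat\theta)\rangle$, the fit is characterized by

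$$|z_t|\le\lambda\quad\text{and}\quad z_t\,a_t(\hat\theta)=\lambda|a_t(\hat\theta)|\qquad\text{for all }t. \tag{2}$$

It is continuous and piecewise linear in $\lambda$. As for any proximal map, $y\mapsto\hat\theta$ and $y\mapsto y-\hat\theta$ are non-expansive for $\|\cdot\|_W$.

The function $\Lambda_t$ is *selected* at $\lambda$ if $a_t(\hat\theta(\lambda))\ne0$. Its *entry time* is the supremum of these $\lambda$, or $0$ if there are none. The *LASSO ranking* sorts the functions by decreasing entry time. Ties may be broken in any way.

## 3. Lower bounds

### 3.1. Length of the path for dyadic designs

If the selected sets were nested, the path would show at most $m+1$ subsets of any $m$ functions. The next theorem says that it can show all of them.

**Theorem 1.** *Let $J\ge7$ and $m=(p+1)/128-1$. For every dyadic design, there is a non-empty open set of responses $y$ with the following property. Every subset of*

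$$\{\Lambda_{J-6,k}:\ 0\le k<m\}$$

*is, for some $\lambda$, exactly the set of selected functions in this family. In particular, the path has at least $2^m$ linear pieces.*

The path never has more than $3^p$ pieces [7]. Hence the worst-case length is $2^{\Theta(p)}$, uniformly over dyadic designs, whatever criterion generated them.

### 3.2. Complexity of the ranking for the $D$-optimal design

A long path does not exclude a fast way to compute the ranking by other means. The next theorem excludes it, unless P = NP.

**Theorem 2.** *Fix $\varepsilon>0$. From a Boolean formula $\Phi$ in conjunctive normal form, one can compute in polynomial time a resolution $J$, a vector $y\in\mathbb Z^p$ and a node $d$ such that, for the uniform design:*

- *if $\Phi$ is satisfiable, the rank of $\Lambda_d$ is at most $p^\varepsilon$;*
- *if $\Phi$ is not satisfiable, the rank of $\Lambda_d$ exceeds $p-p^\varepsilon$.*

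**Remark 1.** *The constant answer $p/2$ gives any rank with an error of at most $p/2$. By Theorem 2, no polynomial algorithm can guarantee an error of at most $p/2-p^\varepsilon$, unless P = NP.*

**Remark 2.** *As long as only $k$ functions have entered, the path has at most $3^k$ pieces. The first $O(\log p)$ ranks are thus reached after polynomially many pieces, while the first $p^\varepsilon$ are already hard.*

## 4. General description of the construction

Least squares on linear splines has a tridiagonal information matrix with positive off-diagonal entries. Adding a knot therefore reverses the sign with which a perturbation travels past it. Lemma 3 uses this to turn $m$ optional knots into a binary counter driven from one end.

The perturbation decays exponentially along the counter, while $\lambda$ acts directly on every coefficient. This direct action would overwhelm the counter, so we cancel it exactly. We keep many fine functions selected and choose their signs so that their effects balance those of the coarse functions. The balance is an identity in $\mathbb Z[\sqrt2]$ which does not involve the numbers $n_t$. This gives Theorem 1.

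For Theorem 2, we add one modified counter for each clause and join all the counters to $\Lambda_d$ through a coarser resolution. It remains to keep $\Lambda_d$ out of the model before the counters start. We do so by letting the fine functions enter in two stages.

## 5. Conclusion

Localization makes the design step of [1] a search among $p$ points, but it gives no comparable simplification of the LASSO ranking. The numerical results reported in [1] use another ranking and are not affected.

Our bounds are worst-case statements. They use responses of high precision, and they say nothing about the typical cost at a fixed noise level. We leave open whether the ranking remains hard for polynomially bounded integer responses. We also leave open the case of generic normalizations and of designs outside the dyadic nodes, where our exact cancellation is not available.

## 6. Appendix

### 6.1. Reduction to a problem on coarse knots

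Let $\zeta\in\{-1,0,1\}^p$ and $u=\sum_t\zeta_t\sqrt{h(t)}\,\delta_t$. Let $\mathcal K$ be the cone generated by the vectors $\zeta_t\Lambda_t$. By (1), $\langle u,\Lambda_t\rangle=\zeta_t$, and $\langle u,\theta\rangle=\|a(\theta)\|_1$ on $\mathcal K$. For $g\in\mathbb R^p$ and $\tau\in\mathbb R$, consider

$$\min_{\theta\in\mathcal K}\ \tfrac12\|\theta-g\|_W^2+\tau\langle u,\theta\rangle. \tag{3}$$

A vector $\theta\in\mathcal K$ solves (3) if and only if, whenever $\zeta_t\neq0$,

$$\mu_t:=\tau-\zeta_t\langle\Lambda_t,W(g-\theta)\rangle\ge0\quad\text{and}\quad\mu_t\,a_t(\theta)=0. \tag{4}$$

**Lemma 1.** *Let $T\ge0$, $g'=g+TW^{-1}u$ and $L>T+\|g'\|_W\max_t\|\Lambda_t\|_W$. Put $y=g+LW^{-1}u$. For every $\tau\ge-T$, the solution of (3) is the LASSO fit at $\lambda=L+\tau$. Moreover, $|z_t|=\lambda-\mu_t$ whenever $\zeta_t\ne0$.*

*Proof:* Up to a constant, the objective is $\frac12\|\theta-g'\|_W^2+(\tau+T)\langle u,\theta\rangle$. Comparing the solution $\theta$ with $0$ gives $\|\theta-g'\|_W\le\|g'\|_W$. Therefore

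$$\langle\Lambda_t,W(y-\theta)\rangle=(L-T)\zeta_t+r_t\qquad\text{with }|r_t|<L-T\le\lambda .$$

If $\zeta_t=0$, this gives (2). Otherwise the left side has sign $\zeta_t$, and its product with $\zeta_t$ equals $L+\tau-\mu_t$. Then (2) follows from (4). □

A *block* is an open dyadic interval $B=(l,r)$ whose nodes carry signs $\zeta_t=\pm1$. The $\Lambda_t$ with $t\in B$ span the vectors supported in $B$. Let $u^B$ be the restriction to $B$ of $\sum_{t\in B}\zeta_t\sqrt{h(t)}\,\delta_t$. Then $\langle u^B,\Lambda_t\rangle=\zeta_t$ for $t\in B$. The unrestricted sum annihilates any $\theta$ that is affine on $[l,r]$, so for such $\theta$,

$$\langle u^B,\theta\rangle=c_l\theta_l+c_r\theta_r,\qquad c_l=\sum_h\sqrt h\,\zeta_{l+h},\quad c_r=\sum_h\sqrt h\,\zeta_{r-h}. \tag{5}$$

Here $h$ runs over the powers of two smaller than $r-l$.

Fix a power of two $H$, and call *knots* the nodes that are multiples of $H$. Choose disjoint blocks containing no knot, and set $\zeta_t=0$ at the nodes that are neither knots nor in a block. Split the knots into three sets $F,C,S$, with $\zeta_t=0$ on $F$ and $\zeta_t=\pm1$ on $C\cup S$.

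Let $P$ be linear interpolation from the knots, with value zero at $0$ and $N$. On vectors indexed by the knots, define the positive definite matrix $A$ and the vectors $q,\pi_B,b$ by

$$\langle x,Ax\rangle=\sum_{s\text{ in no block}}n_s(Px)_s^2,\qquad q=\sum_{t\text{ knot}}\zeta_t\sqrt{h(t)}\,\delta_t,$$

$$\langle\pi_B,x\rangle=\langle u^B,Px\rangle,\qquad b=q-\sum_B\pi_B .$$

Given offsets $o_t$, let $x(\tau)$ minimize $\frac12\langle x,Ax\rangle+\tau\langle b,x\rangle$ subject to

$$\langle\delta_t,x\rangle+o_t=0\quad(t\in F),\qquad \zeta_t(\langle\delta_t,x\rangle+o_t)\ge0\quad(t\in C). \tag{6}$$

The $\delta_t$ are linearly independent. Hence (6) is feasible, and there are unique multipliers $\nu_t$ with

$$Ax+\tau b=\sum_{t\in F}\nu_t\delta_t+\sum_{t\in C}\zeta_t\nu_t\delta_t. \tag{7}$$

On $C$ they are non-negative, and they vanish when the constraint is strict. Given $T$, independence also lets us choose a vector $f$ on the knots such that

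$$\langle\delta_t,f\rangle=o_t\ \ (t\in F\cup C),\qquad \zeta_t\langle\delta_t,f+x(\tau)\rangle\ge0\ \ (t\in S,\ |\tau|\le T). \tag{8}$$

**Lemma 2.** *Suppose that $g=Pf$ outside the blocks, and let $|\tau|\le T$. Define $\theta=P(f+x(\tau))$ outside the blocks and $\theta=g-\tau W^{-1}u^B$ on each block $B$. If $\zeta_ta_t(\theta)\ge0$ at all nodes of the blocks, then $\theta$ solves (3). Moreover, for $t\in C$,*

$$a_t(\theta)=\sqrt{h(t)}\,(\langle\delta_t,x(\tau)\rangle+o_t),\qquad \mu_t=\nu_t/\sqrt{h(t)} .$$

*Proof:* The vector $\theta-P(f+x)$ is supported in the blocks, so its coefficients vanish elsewhere. This gives the formula for $a_t$ and, with (6) and (8), shows that $\theta\in\mathcal K$.

The vector $W(g-\theta)$ equals $\tau u^B$ on $B$, so $\mu_t=0$ in the blocks. Outside the blocks it equals $-WPx$. If $t$ is a knot, $\Lambda_t$ is the interpolant of its values at the knots, and $\langle q,\Lambda_t\rangle=\zeta_t$. Hence

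$$\langle\Lambda_t,W(g-\theta)\rangle=\tau\zeta_t-\langle\Lambda_t,Ax+\tau b\rangle ,$$

where the last product is taken over the knots. By (1) and (7), $\mu_t$ equals $\nu_t/\sqrt{h(t)}$ on $C$ and $0$ on $S$. This proves (4). □

A *small block* has length $4$ and signs $(\sigma,\sigma',\sigma)$. Suppose that its centre has relative position $\xi$ between two consecutive multiples of $H$. By (5), the entries of $\pi_B$ at these two points are

$$2(\sigma+\sqrt2\,\sigma')\,(1-\xi,\ \xi). \tag{9}$$

Entries at $0$ and $N$ are ignored.

### 6.2. A binary counter

In this paragraph, $A$ is any symmetric positive definite tridiagonal matrix indexed by $0,\dots,n$, with $A_{k-1,k}>0$. The vectors $e_0,\dots,e_n$ form the canonical basis. Let $1\le m\le n/2$, let $\zeta_1,\dots,\zeta_m$ be signs, and put

$$\Delta_i=2e_{2i-1}-e_{2i-2}-e_{2i},\qquad\gamma_i=\zeta_i(\langle\Delta_i,X\rangle+o_i).$$

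The *counter* with input $v$ minimizes $\frac12\langle X,AX\rangle-vX_n$ subject to $\gamma_i\ge0$ for all $i$. A *state* is a triple $(X,\nu,v)$ such that

$$AX=ve_n+\sum_i\zeta_i\nu_i\Delta_i. \tag{10}$$

The solution of the counter, with its multipliers, is the only state with input $v$ that satisfies $\gamma_i,\nu_i\ge0$ and $\gamma_i\nu_i=0$ for all $i$.

**Lemma 3.** *There are offsets $o_i$ and a bound $V$ with the following properties.*

*(a) For each $E\subset\{1,\dots,m\}$, there is a state with $X_0=0$ and $|v|\le V$ such that $\gamma_i>0=\nu_i$ for $i\in E$, and $\nu_i>0=\gamma_i$ for $i\notin E$.*

*(b) If a state satisfies $\zeta_1X_0\ge-2$, $\gamma_1\geq 0$, $\nu_1\ge0$, and $\gamma_i\nu_i=0$ for all $i$, then $\gamma_i,\nu_i\ge0$ for all $i$.*

*For rational $A$, integer offsets and $V$ can be computed in polynomial time.*

*Proof:* Choose $X_0$ and $\nu$ freely. Rows $0,\dots,n-1$ of (10) determine $X_1,\dots,X_n$ in turn, and row $n$ determines $v$.

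The variable $\zeta_i\nu_i$ first appears in $X_{2i-1}$, with the negative coefficient $-1/A_{2i-2,2i-1}$. Its coefficient in $X_{2i}$ is

$$\frac{2+A_{2i-1,2i-1}/A_{2i-2,2i-1}}{A_{2i-1,2i}}>0 .$$

Hence there are $\kappa_i>0$ and linear forms $L_i$ such that

$$\gamma_i+\kappa_i\nu_i=\zeta_io_i+L_i(X_0,\nu_1,\dots,\nu_{i-1}). \tag{11}$$

For $X_0=1$ and $\nu=0$, we have $X_1<0$ and $X_2=(A_{00}A_{11}-A_{01}^2)/(A_{01}A_{12})>0$. Thus $L_1=-\kappa_0\zeta_1X_0$ with $\kappa_0>0$.

Take $\zeta_1o_1=1$. Under the assumptions of (b), equation (11) gives

$$-2\le\zeta_1X_0\le1/\kappa_0,\qquad 0\le\nu_1\le(1+2\kappa_0)/\kappa_1 .$$

Suppose that $X_0,\nu_1,\dots,\nu_{i-1}$ have been confined to a box. Let $U_i$ be the least integer bounding $|L_i|$ on this box, and take $\zeta_io_i=U_i+1$. The right side of (11) then lies in $[1,2U_i+1]$. Since $\gamma_i\nu_i=0$, both terms on the left are non-negative, and $\nu_i\le(2U_i+1)/\kappa_i$. This extends the box and proves (b) by induction.

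For (a), start from $X_0=0$. At step $i$, give the whole right side of (11) to $\gamma_i$ if $i\in E$, and to $\kappa_i\nu_i$ otherwise. The variables stay in the box, so each right side is at least $1$. Let $V$ bound $|v|$ on the final box.

For rational $A$, all these linear forms have coefficients of polynomial size. Each of the $m$ steps adds polynomially many digits to the bounds. □

**Proof of Theorem 1:** Take $H=64$, and take all intervals $(4i,4i+4)$ as small blocks. The knots are $64k$ for $1\le k\le n=N/64-1$. Let $F=\emptyset$ and $C=\{64(2i-1):1\le i\le m\}$, and let $S$ contain the other knots. The set $C$ indexes the functions in the theorem. We choose the signs so that $b$ is non-zero only at the last knot.

*Signs of the knots.* Proceed by decreasing $h(t)$. Exactly one of the two points $t\pm h(t)$ is a multiple of $4h(t)$. Call it $s$.

- If $s\in\{0,N\}$, put $\zeta_t=1$.
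- Otherwise, if $h(s)/h(t)$ is a power of $4$, put $\zeta_t=\zeta_s$.
- In the remaining case, put $\zeta_t=-\zeta_{s'}$, where $s'=s\pm h(s)/2$ lies on the same side of $s$ as $t$.

At a knot $s$,

$$q_s=2\sqrt{h(s)}\,\zeta_s-\sum_{64\le h<h(s)}\sqrt h\,(\zeta_{s-h}+\zeta_{s+h}),$$

where $h$ runs over powers of two. The terms at the scales $h(s),h(s)/4,\dots$ telescope to $2\zeta_s\sqrt{h_0}$. The other terms, if any, telescope to $-(\zeta_{s-h(s)/2}+\zeta_{s+h(s)/2})\sqrt{h_1}$. Here $\{h_0,h_1\}=\{64,128\}$. Therefore

$$q_s=16(\alpha_s+\sqrt2\,\alpha'_s),\qquad\alpha_s,\alpha_s'\in\{-1,0,1\}.$$

Put $\alpha_s=\alpha'_s=0$ for $s\in\{0,N\}$.

*Signs of the blocks.* Each interval $[s,s+64]$ contains sixteen blocks, at the positions $\xi=k/32$ with $k$ odd. For any $\alpha,\beta\in\{-1,0,1\}$, there are signs with

$$2\sum_k\sigma_k\,(1-k/32,\ k/32)=(8\alpha,8\beta).$$

Indeed, the set $\{k:\sigma_k=-1\}$ must have $8-2(\alpha+\beta)$ elements and sum $128-64\beta$. Up to reflection and a global change of sign, the following table covers all cases.

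| $(\alpha,\beta)$ | $\{k:\sigma_k=-1\}$ |
|---|---|
| $(0,0)$ | $1,3,5,7,25,27,29,31$ |
| $(1,1)$ | $1,3,29,31$ |
| $(0,1)$ | $1,3,5,7,17,31$ |
| $(-1,1)$ | $1,3,5,7,9,11,13,15$ |

Choose the signs $\sigma$ for the pair $(\alpha_s,\alpha_{s+64})$ and the signs $\sigma'$ for the pair $(\alpha'_s,\alpha'_{s+64})$. By (9), this gives $b=0$. Now, in the last interval only, replace $\alpha_{N-64}$ by a different element of $\{-1,0,1\}$. Then $b$ has exactly one non-zero entry $b_*$, at the last knot.

*The counter.* The nodes that are multiples of $4$ lie in no block. So, for any $W$, the matrix $A$ is tridiagonal with positive off-diagonal entries. Extend it to an index $0$ by allowing the interpolant any value at $0$. The extension is still positive definite, with $A_{01}>0$.

Apply Lemma 3 with the signs of $C$. The states in (a) have $X_0=0$, so they satisfy (6) and (7) with $\tau=-v/b_*$. Take $T=V/|b_*|$, take $f$ as in (8), and put

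$$g=Pf+R\sum_{t\text{ in a block}}\zeta_t\Lambda_t .$$

For $R$ large, Lemma 2 applies on all of $[-T,T]$. Lemma 1 then gives a response $y$. For each $E$, there is a $\lambda$ at which the functions indexed by $E$ are selected and the other functions of $C$ satisfy $|z_t|<\lambda$. These finitely many strict inequalities persist under small changes of $y$ and $\lambda$. □

### 6.3. Encoding a formula

In the next lemma, $h$ and $\delta_t$ are defined as in Section 2, with $K$ in place of $N$. We call $1,\dots,K-1$ *sites*.

**Lemma 4.** *From $\Phi$ one can compute in polynomial time:*

- *a power of two $K\ge4$ of polynomial magnitude, and a vector $\beta\in\{-1,0,1\}^{K-1}$;*
- *constraints (6) on $\mathbb R^{K-1}$ with rational offsets, and a site $d\in C$ with $\zeta_d=1$;*
- *rational numbers $V$ and $\rho\in(0,1]$,*

*such that the Euclidean projection $x$ of $v\beta$ on the set (6) has the following properties.*

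*(i) If $\Phi$ is satisfiable, then $\langle\delta_d,x\rangle+o_d=\rho$ for some $|v|\le V$.*

*(ii) If $\Phi$ is not satisfiable, then the multiplier $\nu_d$ for the objective $\frac12\|x-v\beta\|^2$ is at least $\rho/6$, for every $v$.*

*Proof:* Number the variables $2,\dots,m$ and the clauses $2,\dots,r$. We may assume that no clause contains a variable twice. Let $M$ be the least power of two exceeding $4m+4$, and $K$ the least power of two with $K\ge4M(r+1)$. Sites that receive no constraint below belong to $S$, with sign $+1$.

*Branches.* For $1\le i\le r$, branch $i$ occupies the sites $4Mi+4+k$ with $0\le k\le4m$. Put the sites with $k$ odd in $F$, with offset $0$. Let $X_0,\dots,X_{2m}$ be the values at the sites with $k$ even. The squared norm on the branch is then

$$\sum_kX_k^2+\tfrac14\sum_k(X_{k-1}+X_k)^2 .$$

Apply Lemma 3 to this form, with $n=2m$ and all signs $+1$. The vectors $\Delta_j$ are the $\delta_t$ of the sites with $k=4j-2$.

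Branch $1$ is this counter, with $\beta=1$ at its last site. For $i\ge2$, modify the counter as follows. If variable $j$ occurs positively in clause $i$, impose $\gamma_j=0$. If it occurs negatively, remove constraint $j$. Write $X^1(v)$ for the solution of the counter and $X^i(v)$ for the solution of the modified problem. Branch $i$ is the modified problem with its signs and offsets negated, and with $\beta=-1$ at its last site. Its solution is $-X^i(v)$. Elsewhere, $\beta=0$.

Suppose that $\Phi$ has a satisfying assignment, and let $E$ be its set of true variables. Take $v$ from Lemma 3(a). We claim that

$$X^1_0(v)=0\qquad\text{and}\qquad X_0^i(v)<-2\quad(i\ge2). \tag{12}$$

Indeed, $X^i(v)$ and its multipliers form a state with $\gamma_1,\nu_1\ge0$ and all $\gamma_j\nu_j=0$. If $X_0^i(v)\ge-2$, Lemma 3(b) shows that this state solves the counter. It is therefore the state associated with $E$. But it has $\gamma_j=0$ for the positive literals of clause $i$, and $\nu_j=0$ for the negative ones. The assignment would then falsify the clause. This proves (12).

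Suppose instead that $\Phi$ is not satisfiable, and fix any $v$. Declare variable $j$ true when $\gamma_j>0$ in the counter. Some clause $i$ is false under this assignment. The solution of the counter then satisfies the optimality conditions of the modified problem $i$. Hence

$$X_0^i(v)=X_0^1(v)\qquad\text{for some }i\ge2. \tag{13}$$

*Main line and tests.* Put the sites $5M,7M,\dots,(4r-1)M$ in $F$, with offset $0$. These constraints involve only multiples of $M$, which lie in no branch. Let $x^0$ be the projection of $v\beta$ under the constraints introduced so far. It consists of the branch solutions and is zero elsewhere.

Next put each site $4Mi+2$ in $C$, with sign $-1$, so as to impose the *tests*

$$x_{4Mi+4}+x_{4Mi}-2x_{4Mi+2}\ \ge\ \begin{cases}0&i=1,\\2&i\ge2.\end{cases}$$

Let $\tilde x$ be the new projection, and $\tilde\nu_i$ the multipliers of the tests. Under (12), $x^0$ passes all the tests, so $\tilde x=x^0$. Under (13), $x^0$ violates some test by at least $1$.

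We use the following observation twice. *If a projection violates one of several new inequalities of the form (6) by $\omega$, then, once they are imposed, their multipliers have sum at least $\omega/6$.* Indeed, the new solution is the projection of $v\beta+\sum\zeta_t\nu_t\delta_t$ on the old set, where the sum runs over the new constraints. Projections are non-expansive and $\|\delta_t\|^2\le6$, which gives the bound. In particular, (13) implies $\sum_i\tilde\nu_i\ge1/6$.

Put $Z_k=\tilde x_{2kM}$ for $2\le k\le2r$. After eliminating the odd multiples of $M$, the optimality conditions on the main line read

$$A'Z=\sum_i\tilde\nu_ie_{2i},$$

where $A'\succeq \mathrm{Id}$ is tridiagonal with off-diagonal entries $1/4$. By Cramer's rule, the entry $(k,l)$ of $(A')^{-1}$ is non-zero with sign $(-1)^{k+l}$. Hence $Z_2=\sum_ic_i\tilde\nu_i$ with computable rationals $c_i\in(0,1]$.

*The site $d$.* Take $d=3M$, $\zeta_d=1$ and $o_d=\rho=\min_ic_i/12$. Since $\tilde x_{2M}=\tilde x_{3M}=0$,

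$$\langle\delta_d,\tilde x\rangle+o_d=\rho-Z_2 .$$

Under (12), this equals $\rho$, so $x=\tilde x$ and (i) holds. Under (13), it is at most $-\rho$, and the observation gives (ii). □

Call the signs of a block *coherent* if $\zeta_ta_t(u^B)\ge1$ for all $t\in B$.

**Lemma 5.** *Every small block is coherent. For any block, coherent signs can be found in time polynomial in its length. Reflection and negation preserve coherence.*

*Proof:* For a small block, $u^B=(2\sigma,\,2\sqrt2\sigma'-2\sigma,\,2\sigma)$. Its outer coefficients are $6\sigma-2\sqrt2\sigma'$ and its middle coefficient is $8\sigma'-4\sqrt2\sigma$. This proves the first claim.

In general $a(u^B)=Q\zeta$ on $B$, where $Q$ is the Gram matrix of the restrictions to $B$ of the vectors $\sqrt{h(t)}\,\delta_t$. In particular, $Q_{tt}\ge4$. If $\zeta_t(Q\zeta)_t<1$, flipping $\zeta_t$ increases $\langle\zeta,Q\zeta\rangle$ by $4(Q_{tt}-\zeta_t(Q\zeta)_t)>12$. This quantity is non-negative and polynomially bounded, so polynomially many flips suffice. The last claim follows by symmetry. □

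**Proof of Theorem 2:** Here $W=\mathrm{Id}$. Apply Lemma 4, and put $H=2^{22}K^2$ and $N_0=2HK$. In Steps 1 to 3 we work on $[0,N_0]$. Identify site $k$ with the knot $2Hk$, keeping its constraint and its sign. The odd multiples of $H$ belong to $S$, with sign $+1$ and $\beta=0$.

*Step 1: the blocks.* Call $[2kH,(2k+1)H]$ a *link* and $((2k+1)H,(2k+2)H)$ a *cut*. Each knot belongs to exactly one link.

Each cut is a single block. Give the successive cuts, alternately, a fixed coherent pattern and its negated reflection. By (5), their vectors $\pi_B$ alternate between $(c_l,c_r)$ and $(-c_R,-c_L)$, where $c_L=c_l$ and $c_R=c_r$ are the two end values of the fixed pattern. Thus the cuts contribute opposite values at the two ends of each link. At the end $0$, where there is no equation to satisfy, we assign a fictitious contribution with the same property.

Fill each link with $H/4$ small blocks. A *comb* consists of the eight blocks at the positions $\xi+j/8$, $0\le j\le7$, where $\xi<1/8$. No comb is its own mirror image, because no block is centred at $1/16$. A comb and its mirror image form a *group*, so a link has $H/64$ groups. The sum $2\sum\sigma\,(1-\xi,\xi)$ over the blocks takes the following values:

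- $(0,0)$ on a comb with $\sigma=+1$ exactly for $j\in\{0,3,4,7\}$;
- $(1,-1)$ on a comb with $\sigma=+1$ exactly for $j\in\{0,1,4,7\}$;
- $(16,16)$ on a group with all $\sigma=+1$.

A group can thus give $(0,0)$, $\pm(1,-1)$ or $\pm(16,16)$. It follows that $H/128$ groups can give any pair of integers whose sum is divisible by $32$ and whose absolute values are at most $H/128$. By (9), the same holds independently for the coefficients of $\sqrt2$, using the signs $\sigma'$.

Call half of the groups in each link *temporary*. Call all other blocks, including the cuts, *permanent*. We claim that the signs can be chosen so that

$$\sum_{B\text{ permanent}}\pi_B=q-32\delta_d,\qquad\sum_{B\text{ temporary}}\pi_B=32\delta_d-32\beta. \tag{14}$$

The entries of $q$ lie in $\sqrt H\,\mathbb Z[\sqrt2]$, and $32$ divides $\sqrt H$. The contributions of the cuts cancel in the sum over the two ends of a link. So the divisibility condition holds. In the basis $(1,\sqrt2)$, the coordinates of each $q_s$ are at most $7\sqrt{HK}$ in absolute value, and those of $c_l,c_r$ are at most $\sqrt H$. Since $7\sqrt{HK}+\sqrt H+96\le H/128$, the size condition holds too. This proves (14), and hence $b=32\beta$.

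*Step 2: the range $|\tau|\le T$.* The nodes outside the blocks are the multiples of $4$ in the links. So $A$ is block diagonal, and every link gives the same matrix

$$\sum_{i=0}^{H/4}\begin{pmatrix}1-4i/H\\4i/H\end{pmatrix}\begin{pmatrix}1-4i/H&4i/H\end{pmatrix},$$

restricted to its second coordinate for the first link. Its eigenvectors are $(1,\pm1)$, and its eigenvalues are at least $H/24$.

The odd multiples of $H$ occur neither in the constraints nor in $b$. Minimizing over them leaves, up to a constant, the objective $\frac w2\|x-v\beta\|^2$ on the sites. Here $w\ge1$ is rational and $v=-32\tau/w$. This is the problem of Lemma 4, with multipliers scaled by $w$. Take $T=wV/32+2$. Strong convexity gives

$$\|x(T)-x(\tau)\|\le\frac{24}{H}\|b\|\,(T-\tau)\le\frac{768\sqrt K}{H}\,(T-\tau). \tag{15}$$

Choose $f$ as in (8), and put

$$\theta^*=P(f+x(T)),\qquad R=\|a(\theta^*)\|_1,\qquad T'=T+N_0(R+1).$$

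Let $\tau_B=T$ for temporary blocks and $\tau_B=T'$ for permanent ones. Define $g=Pf$ outside the blocks and $g=\theta^*+\tau_Bu^B$ on each block $B$.

At the nodes of $B$, the vector $\theta$ of Lemma 2 has the same coefficients as

$$(\tau_B-\tau)u^B+\mathbf 1_B\,P(x(T)-x(\tau)).$$

By coherence, the first term satisfies $\zeta_ta_t\ge T-\tau$. By (1) and (15), the coefficients of the second term are at most

$$4\sqrt H\cdot\frac{768\sqrt K}{H}\,(T-\tau)=\frac{3}{2\sqrt K}\,(T-\tau)\le T-\tau$$

in absolute value. So Lemma 2 applies on $[-T,T]$. With $\rho'=\rho/(6N_0)$, Lemma 4 yields two facts:

- if $\Phi$ is satisfiable, then $a_d\ge\rho'$ at some $\tau^*\ge-T+2$;
- if $\Phi$ is not satisfiable, then $\mu_d\ge\rho'$ on all of $[-T,T]$.

*Step 3: the range $\tau\ge T$.* Assume that $\Phi$ is not satisfiable, so that $a_d(\theta^*)=0$. We show that $\mu_d\ge\rho'$ continues to hold. For $T\le\tau\le T'$, consider

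$$\theta(\tau)=\theta^*+(T'-\tau)\sum_{B\text{ permanent}}u^B .$$

This vector lies in $\mathcal K$ by coherence, and at $\tau=T$ it is the solution found in Step 2. For $\zeta_t\ne0$,

$$\frac{d\mu_t}{d\tau}=1-\zeta_t\sum_{B\text{ permanent}}\langle u^B,\Lambda_t\rangle .$$

This derivative is $0$ in the permanent blocks. It is $1$ in the temporary blocks, where the coefficients vanish. By (14), it is $0$ at every knot other than $d$, and it equals $32/\sqrt{h(d)}$ at the node $d$. Hence (4) holds on $[T,T']$, the quantity $\mu_d$ increases, and $\mu_d(T')\ge R+1$.

The $\ell^1$ norm of the coefficients of the solution of (3) is non-increasing in $\tau$. As $\theta(T')=\theta^*$, this norm is at most $R$ for $\tau\ge T'$. Since $|\langle\Lambda_d,\Lambda_t\rangle|\le1/4$, we obtain

$$\mu_d(\tau)\ge\mu_d(T')-R/2\ge1\qquad(\tau\ge T').$$

*Step 4: the gap.* Choose a power of two $N>N_0$, polynomial in $N_0$, such that $N_0+\log_2N\le p^\varepsilon$. Set $\zeta_t=g_t=0$ at the nodes $N_0,2N_0,\dots,N/2$. Make each interval $(2^iN_0,2^{i+1}N_0)\subset(0,N)$ a coherent *outer* block, with $g=(1-T)u^B$ on it. At most $p^\varepsilon$ nodes are not in an outer block.

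Problem (3) splits into the problem on $(0,N_0)$ and one problem for each outer block. By (4), the solution on an outer block is $(1-T-\tau)_+\,u^B$, with $\mu_t=(\tau+T-1)_+$. Take $L$ and $y$ from Lemma 1.

- If $\Phi$ is satisfiable, then $a_d\ge\rho'$ at $\lambda^*=L+\tau^*$, and every outer node satisfies $|z_t|\le\lambda-1$ for all $\lambda\ge\lambda^*$. So $\Lambda_d$ enters strictly before all the outer functions.
- If $\Phi$ is not satisfiable, then $|z_d|\le\lambda-\rho'$ for all $\lambda\ge L-T$, and every outer node satisfies $|a_t|\ge1$ at $\lambda=L-T$. So $\Lambda_d$ enters strictly after all the outer functions.

These are the required bounds on the rank.

*Step 5: computation and rounding.* The vector $x(T)$ solves a convex quadratic program with rational data, so it can be computed exactly in polynomial time [13]. Inequality (15) then bounds $x(\tau)$ on $[-T,T]$, which gives $f$. All other quantities are explicit elements of $\mathbb Q(\sqrt2)$ of polynomial size.

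Multiply $y$ by an integer larger than $10N/\rho'$. This rescales the path and makes all the margins of Step 4 larger than $10N$. Now round each entry to a nearest integer, which moves $y$ by at most $\sqrt N/2$. By non-expansiveness and (1), each $a_t$ and each $z_t$ changes by at most $2N$, uniformly in $\lambda$. Both conclusions of Step 4 are preserved. □

## References

[1] Cohen S. and Gadat S. Adaptive sequential design for regression on Schauder Basis. Preprint, hal-00358727.

[2] Cohen S., Déjean S. and Gadat S. (2012). Adaptive sequential design for regression on multi-resolution bases. *Statistics and Computing*, 22, 753–772.

[3] Tibshirani R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society (B)*, 58(1), 267–288.

[4] Efron B., Hastie T., Johnstone I. and Tibshirani R. (2004). Least angle regression. *The Annals of Statistics*, 32(2), 407–499.

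[5] Duan J., Soussen C., Brie D., Idier J. and Wang Y.-P. (2011). A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of ℓ-1 norm penalized least-square problem. arXiv:1104.3792.

[6] Barber R. F. and Candès E. J. (2015). Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, 43(5), 2055–2085.

[7] Mairal J. and Yu B. (2012). Complexity analysis of the Lasso regularization path. *ICML*. arXiv:1205.0079.

[8] Sharma D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

[9] Li Y. and Singer Y. (2018). The well tempered Lasso. arXiv:1806.03190.

[10] Klee V. and Minty G. J. (1972). How good is the simplex algorithm? In *Inequalities III*, Academic Press, 159–175.

[11] Disser Y. and Skutella M. (2015). The simplex algorithm is NP-mighty. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

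[12] Kiefer J. and Wolfowitz J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 363–366.

[13] Kozlov M. K., Tarasov S. P. and Khachiyan L. G. (1980). The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5), 223–228.
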